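# WHEN NON-IDENTICAL SAMPLING IS EQUIVALENT TO I.I.D. SAMPLING: QUANTILE REGRESSION WITH POSITIVE HÖLDER CONDITIONAL DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when non-identical sampling can be replaced by i.i.d. sampling for every statistical purpose at once. The inputs lie in $[0,1]^d$, and their marginals converge at rate $t^{-b}$ in the dual of $C^s$ to a distribution with density bounded above and away from zero. The response lies in $[0,1]$, and its unknown conditional density is jointly $\alpha$-Hölder and bounded away from zero. For every $\alpha>0$, all such sampling schemes are asymptotically equivalent to i.i.d. sampling in Le Cam's sense if and only if
$$b>\max\Big\{\frac{s}{2\alpha},\ \frac{d+s}{2\alpha+d},\ \frac{d+s+1/2}{2\alpha+d+1}\Big\}.$$
Above this exponent, the stream can be converted block by block, with no loss of sample size, into one that eventually coincides with an i.i.d. stream. In general the conversion uses the marginals. For sufficiently large $\alpha$ it uses only their limit.

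**Keywords:** sampling with non-identical distributions, quantile regression, online learning, asymptotic equivalence, Le Cam distance

**2010 MR Subject Classification:** 62B15; 62G08

## 1 Introduction

Conditional quantiles, taken at all levels, describe the whole distribution of a response given its input, including its spread and the shape of its tails [2]. One may wish to estimate a quantile curve, to surround it with a confidence band, or to compare several curves. The theory of each task is usually developed for i.i.d. data.

Online methods process such data sequentially. Kernel algorithms with an insensitive pinball loss were analysed in [3], and linear and additive quantile models have since been treated in [4, 5]. In a stream, however, the input distribution may change. Smale and Zhou [6] and Hu and Zhou [7] modelled this by marginals converging in the dual of a Hölder space. Jiang [1] obtained learning rates for online quantile regression with varying thresholds when this convergence has order $t^{-b}$. His bound stops improving once $b$ is large, as do his simulations, and he concludes that mild non-identical sampling leaves the learning ability unchanged.

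We ask exactly when this conclusion holds for all learning tasks. Risk bounds under drift or covariate shift, such as those in [1, 6–9], cannot decide this, because each concerns a particular loss. The appropriate notion is Le Cam's asymptotic equivalence [10], under which either sample can be turned into the other by a randomization that does not involve the unknown conditional distribution. For bounded responses with positive Hölder conditional densities, and a limit marginal with density bounded above and below, we find the critical value of $b$ in every dimension and at every smoothness. It has three regimes, each caused by a different obstruction.

The classical equivalence theorems compare regression or density estimation with Gaussian white noise [11–15], and they require smoothness above half the dimension. The closest result on perturbed designs that we know is due to Reiß [14]. For univariate Gaussian regression with $1/2<\alpha\le1$, he gives the sufficient condition $\sum_i|x_i-i/n|^{2\alpha}\to0$. We know of no earlier equivalence threshold for the sampling model of [1, 7]. Our proof converts one sample directly into the other, so it needs no Gaussian approximation and no minimal smoothness.

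Several ideas are borrowed. Localization by a preliminary estimate follows [12], and the triangular treatment of resolution levels adapts [14]. For rough densities we use a conditional transport cost of Marton's type [17] and dyadic transport as in [18]. For smooth densities we use a jump process whose invariance comes from skew-symmetry, as in non-reversible Monte Carlo methods [19]. Our last lower bound combines the sign-guessing method of [20] with the question of the value of additional observations [21]. The general aim of repairing a sample also appears, in a different model, in [16].

Section 2 introduces the model and states the theorems. Section 3 constructs the conversions and bounds their errors. Section 4 gives three examples which show that the exponent is sharp.

## 2 Background and Main Results

Let $\mathcal X=[0,1]^d$, $d\ge1$, and $\mathcal Y=[0,1]$, with distances measured in the maximum norm. For $\alpha>0$, the $C^\alpha$ norm is the sum of the supremum norms of the derivatives of order at most $\lceil\alpha\rceil-1$ and the Hölder seminorms, of exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones. Fix $L>1$ and a probability measure $\rho$ on $\mathcal X$ whose Lebesgue density lies between $1/L$ and $L$.

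### 2.1 The Quantile Regression Model

The conditional density of $y$ given $x$ is an unknown element of
$$\mathcal P=\Big\{p:\ \|p\|_{C^\alpha(\mathcal X\times\mathcal Y)}\le L,\quad p\ge 1/L,\quad \int_0^1p(y|x)\,dy=1\ \text{ for all }x\Big\}.$$
For $0<\tau<1$, the quantile function $f_{p,\tau}$ is defined by $\int_0^{f_{p,\tau}(x)}p(y|x)\,dy=\tau$. The family $\{f_{p,\tau}\}_\tau$ and the density $p$ determine each other.

One procedure for learning $f_{p,\tau}$ is the algorithm of [1, 3]. It starts from $f_1=0$ and sets
$$f_{t+1}=(1-\eta_t\lambda_t)f_t-\eta_t(\psi_\tau^{\epsilon_t})'_-(f_t(x_t)-y_t)K_{x_t},\tag{2.1}$$
where $K$ is a Mercer kernel and $\psi_\tau^\epsilon(u)=\max\{(1-\tau)(u-\epsilon),-\tau(u+\epsilon),0\}$.

### 2.2 Non-Identical Sampling

The pairs $z_t=(x_t,y_t)$ are independent. The input $x_t$ has law $\rho_t$, and $y_t$ has conditional density $p(\cdot|x_t)$. The measures $\rho_t$ may be singular with respect to $\rho$.

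**Definition 2.1** Let $0<s\le1$ and $b,C_0>0$. The sequence $\{\rho_t\}$ is *admissible* if
$$\|\rho_t-\rho\|_{(C^s(\mathcal X))^*}\le C_0t^{-b},\qquad t\ge1.\tag{2.2}$$

Write $\mathbb P_p^T$ for the law of $(z_1,\dots,z_T)$, and $\mathbb Q_p^T$ for this law when every $\rho_t$ equals $\rho$.

### 2.3 Equivalence with I.I.D. Sampling

**Definition 2.2** The two *deficiencies* are
$$\Delta_T^{\to}=\inf_\Lambda\sup_{p\in\mathcal P}\|\Lambda\mathbb P_p^T-\mathbb Q_p^T\|_{TV},\qquad \Delta_T^{\leftarrow}=\inf_\Lambda\sup_{p\in\mathcal P}\|\Lambda\mathbb Q_p^T-\mathbb P_p^T\|_{TV}.$$
Here $\Lambda$ ranges over Markov kernels, which may depend on the marginals but not on $p$. The *Le Cam distance* $\Delta_T$ is the larger of the two.

Put
$$b_1=\frac s{2\alpha},\qquad b_2=\frac{d+s}{2\alpha+d},\qquad b_3=\frac{d+s+1/2}{2\alpha+d+1},\qquad b^*=\max\{b_1,b_2,b_3\}.$$

**Theorem 2.3** Let $\alpha>0$, and let $\mathcal P$ and $\rho$ be as above.

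(i) If $b>b^*$, there are $C,c>0$, depending only on $d,s,\alpha,L,b,C_0$, such that $\Delta_T\le CT^{-c}$ for every admissible sequence and every $T$.

(ii) If $b\le b^*$, then for every $C_0>0$ there is an admissible sequence with $\liminf_{T\to\infty}\Delta_T^{\to}>0$.

The conversion can also be carried out while the data arrive.

**Theorem 2.4** In the same setting, let $b>b^*$ and let $\{\rho_t\}$ be admissible.

(i) There is a randomized rule, independent of $p$, which releases pairs $z'_t$, $2^i<t\le2^{i+1}$, at time $2^{i+1}$ and has the following property. For each $p\in\mathcal P$, its output can be coupled with an i.i.d. sequence of law $p(y|x)\,dy\,d\rho(x)$ so that almost surely the two agree for all large $t$.

(ii) Suppose also that $b^*<\min\{s/d,1/2\}$. Then this rule, and a kernel giving $\Delta_T^\to\le CT^{-c}$, can be chosen to depend only on $d,s,\alpha,L$ and $\rho$.

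Since $b^*\to0$ as $\alpha\to\infty$, any polynomial drift can be removed without knowing it when the conditional density is smooth enough.

**Corollary 2.5** Under the assumptions of Theorem 2.3(i), for every loss with values in $[0,1]$, possibly depending on $T$, the minimax risks over $\mathcal P$ under the two sampling schemes differ by at most $CT^{-c}$. The output of any algorithm run on the converted sample is within $CT^{-c}$ in total variation of its output on an i.i.d. sample.

For (2.1) run on the converted sample, this covers the whole trajectory for arbitrary thresholds and step sizes, and hence both its error and its sparsity. We make no claim about (2.1) on unconverted data, or about the computational cost of the conversion. Positivity of $p$ excludes the uniform noise with moving support used in the simulations of [1].

## 3 Block Decomposition and Technical Estimates

Below, $C$ and $c$ denote positive constants that may change from line to line, and $n$ is sufficiently large. Let $W(\mu,\rho)$ be the minimum of $\mathbb E|x-x'|^s$ over couplings of $\mu$ and $\rho$. Kantorovich duality for the metric $|x-x'|^s$ gives $W(\mu,\rho)\le2\|\mu-\rho\|_{(C^s)^*}$.

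We cut the stream into blocks of geometrically growing length. A *block of length $n$* consists of $n$ independent pairs with conditional density $p$ and marginals $\mu_1,\dots,\mu_n$ satisfying
$$W(\mu_t,\rho)\le\delta:=C_1n^{-b}.\tag{3.1}$$
Let $h=h_n$ be the largest power of $1/2$ not exceeding $(\log n/n)^{1/(2\alpha+d+1)}$. Then
$$\sqrt n\,h^{\alpha-d/2-s}\le C\sqrt{\log n}\;n^{b_3}.\tag{3.2}$$
The main step is to convert one block when a preliminary estimate is available.

**Proposition 3.1** Let $b>b^*$, $C_1>0$ and $\hat p\in\mathcal P$. There are Markov kernels from a block of length $n$ to an i.i.d. sample of size $n$, and back, whose total variation errors are at most $Cn^{-c}$ for all $p\in\mathcal P$ with $\|p-\hat p\|_\infty\le C_1h^\alpha$.

We shall often use the following fact. If $g$ is bounded in $C^\alpha$ on a unit cube and $\|g\|_\infty\le CR^\alpha$ with $0<R\le1$, then
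$$|g(z)-g(z')|\le CR^\alpha\big(1\wedge|z-z'|/R\big)^{1\wedge\alpha}.\tag{3.3}$$
This is immediate for $\alpha\le1$. For $\alpha>1$ it follows from the interpolation inequality $\|\nabla g\|_\infty\le C(R^{-1}\|g\|_\infty+R^{\alpha-1}\|g\|_{C^\alpha})$.

### 3.1 Error of the Preliminary Estimate

**Lemma 3.2** Let $b>(d+s)/(2\alpha+d+1)$. From a block of length $n$, without using its marginals, one can compute an estimate $\hat p$ in a fixed finite subset of $\mathcal P$ such that $\|\hat p-p\|_\infty\le Ch^\alpha$ with probability at least $1-C/n$.

**Proof** Let $Q\subset\mathcal X$ and $I\subset\mathcal Y$ range over the dyadic cubes and intervals of side $h$. An optimal coupling in (3.1) moves a point by more than $h/4$ with probability at most $C\delta h^{-s}=o(h^d)$. Hence $\mu_t(Q)\asymp h^d$. Define
$$H(q)=\max_{Q,I}\Big|\sum_{t:\,x_t\in Q}\Big(\mathbf 1\{y_t\in I\}-\int_Iq(y|x_t)\,dy\Big)\Big|.$$
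By Bernstein's inequality, with probability at least $1-C/n$ every $Q$ contains at least $cnh^d$ inputs and
$$H(p)\le C\sqrt{nh^{d+1}\log n}\le Cnh^{d+1+\alpha}.$$

Let $\hat p$ minimize $H$ over a finite $h^{d+\alpha}$-net of $\mathcal P$ in the supremum norm. On the above event, $H(\hat p)\le Cnh^{d+1+\alpha}$. Thus on each $Q\times I$ some average of $\hat p-p$ is $O(h^\alpha)$, and by continuity so is some value.

Write $\|\hat p-p\|_\infty=2LR^\alpha$. If $R>0$, then (3.3) gives $R^\alpha\le Ch^\alpha+CR^\alpha(h/R)^{1\wedge\alpha}$. This forces $R\le Ch$. ∎

### 3.2 Conversion Error for Rough Densities

Let $\alpha\le1$, so that $\ell(x,x')=(h\wedge|x-x'|)^\alpha$ is a metric. We move each input and then forget where it came from. Only the conditional mean of $\ell$ then matters, so we need a coupling in which the endpoints of long moves are spread thinly.

**Lemma 3.3** Let $W(\mu,\rho)\le\delta$ with $\delta$ small. There is a coupling $(x,x')$ of $\mu$ and $\rho$ for which $\mathbb E[\ell(x,x')|x]$ and $\mathbb E[\ell(x,x')|x']$ both have $L^2$ norm at most $C\kappa$, where
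$$\kappa=\begin{cases}\delta^{\alpha/s},&2\alpha\le s,\\ \log(1/\delta)\big(\delta^{1/(2b_2)}+\delta h^{\alpha-d/2-s}\big),&2\alpha>s.\end{cases}$$

**Proof** Let $\pi$ be an optimal coupling. If $2\alpha\le s$, then $\pi$ itself works by Jensen's inequality.

Suppose $2\alpha>s$. Let $J$ be the largest integer with $4L\delta2^{J(d+s)}\le1$. Let $U_j(x)$ be $\rho$ conditioned on the dyadic cube of side $2^{-j}$ containing $x$. For $0\le j\le J$ put
$$\nu_j=\rho+\int_{|x-x'|>2^{-j}}\big(U_j(x)-U_j(x')\big)\,d\pi .$$
The region of integration has mass at most $\delta2^{js}$. So $\nu_j$ is a probability measure with $\rho$-density in $[3/4,5/4]$, and $\nu_0=\rho$.

We pass from $\mu$ to $\nu_J$ in two moves. First draw $(x,x')$ from $\pi$. Move $x$ to $x'$ if $|x-x'|\le2^{-J}$, and to a point drawn from $U_J(x)$ otherwise. The resulting law differs from $\nu_J$ by at most $\delta2^{Js}$ in total variation, and the two give equal mass to each cube of side $2^{-J}$. The second move couples them maximally inside these cubes. Each of the two moves satisfies
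$$\mathbb E\ell^2\le C\delta2^{-J(2\alpha-s)}\le C\delta^{1/b_2}.$$

Next we couple $\nu_j$ with $\nu_{j-1}$. Let $\Gamma_j$ be the integral with respect to $\pi$ of
$$\begin{cases}0,&|x-x'|\le2^{-j},\\ U_j(x)\otimes U_j(x'),&2^{-j}<|x-x'|\le2^{1-j},\\ U_j(x)\otimes U_{j-1}(x)+U_{j-1}(x')\otimes U_j(x'),&|x-x'|>2^{1-j}.\end{cases}$$
It is carried by pairs at distance at most $4\cdot2^{-j}$. Its marginals $\Gamma_j^1,\Gamma_j^2$ satisfy $\Gamma_j^1-\Gamma_j^2=\nu_j-\nu_{j-1}$. They have mass at most $2\delta2^{js}$ and $\rho$-density at most $2L\delta2^{j(d+s)}\le1/2$.

Adding the positive measure $\nu_j-\Gamma_j^1$ on the diagonal therefore gives a coupling of $\nu_j$ and $\nu_{j-1}$. Given either endpoint, the conditional mean of $\ell$ is at most $C(h\wedge2^{-j})^\alpha$ times the density of the corresponding marginal of $\Gamma_j$. Its $L^2$ norm is thus at most
$$C(h\wedge2^{-j})^\alpha\,\delta\,2^{j(d/2+s)}\le C\big(\delta h^{\alpha-d/2-s}+\delta^{1/(2b_2)}\big).$$
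The last inequality holds because the left side increases in $j$ while $2^{-j}\ge h$ and is monotone afterwards.

Glue all the moves into a Markov chain and apply the triangle inequality for $\ell$. By the Markov property, conditioning a move on an end of the chain is the same as conditioning first on its nearer endpoint and then on that end. The second conditioning contracts $L^2$. Summing the $J+2$ bounds proves the lemma. ∎

**Proof of Proposition 3.1 for $\alpha\le1$** Write $p_x=p(\cdot|x)$. Given an observation $(x,y)$, draw $x'$ from the coupling of Lemma 3.3. Keep $y$ with probability $1\wedge(\hat p_{x'}(y)/\hat p_x(y))$. Otherwise redraw it from the density proportional to $(\hat p_{x'}-\hat p_x)_+$.

This operation maps $\hat p_x$ to $\hat p_{x'}$. It changes the signed density $g_x=p_x-\hat p_x$ pointwise by at most
$$\|g_x/\hat p_x\|_\infty\|\hat p_x-\hat p_{x'}\|_\infty\le Ch^\alpha|x-x'|^\alpha\le C\ell(x,x').$$
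Also $\|g_x-g_{x'}\|_\infty\le C\ell(x,x')$ by (3.3). So, given $x'$ alone, the density of the new response is uniformly within $C\,\mathbb E[\ell|x']$ of $p_{x'}$.

Since $p\ge1/L$, the new pair is at Hellinger distance at most $C\kappa$ from its target. Treating the $n$ pairs independently gives total variation error at most $C\sqrt n\,\kappa$. This is at most $Cn^{-c}$ by (3.1), (3.2) and $b>b^*$. Exchanging $x$ and $x'$ gives the reverse kernel. ∎

### 3.3 One-Step Analysis of a Jump Process

To use smoothness beyond one, we let the observations interact. The next lemma shows that nearly uniform random variables can be approximately rotated, much as Gaussian variables can be rotated exactly.

Let $m=(m_1,\dots,m_n)$ be a vector of mean-zero functions on $[0,1]$, bounded by $1/2$. Write $\|m\|^2=\sum_t\|m_t\|_2^2$, and let $\mathbb U_m$ be the law with density $\prod_t(1+m_t(u_t))$ on $[0,1]^n$.

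**Lemma 3.4** Let $\Pi$ be an orthogonal projection of rank $k$ in $L^2[0,1]$ with bounded kernel and $\Pi1=0$. Let $M_\theta$, $0\le\theta\le1$, be skew-symmetric $n\times n$ matrices with Frobenius norm at most $\beta$. There is a Markov kernel $\Lambda$ such that, for all mean-zero $m,m'$ with entries bounded by $\gamma\le1/2$,
$$\|\Lambda\mathbb U_m-\mathbb U_{m'}\|_{TV}\le\frac1n+C\Big(\sup_\theta\|M_\theta\Pi m^\theta-\dot m\|+\gamma\|\dot m\|+\gamma\beta\sqrt k\Big).\tag{3.4}$$
Here $\dot m=m'-m$, $m^\theta=m+\theta\dot m$, and $C$ is an absolute constant.

**Proof** For a state $(u_1,\dots,u_n)$, put $v_t=\sum_i(M_\theta)_{ti}\Pi(\cdot,u_i)$. This function has mean zero and does not depend on $u_t$. Let coordinate $t$ jump from $u$ into $du'$ at rate $(v_t(u')-v_t(u))_+\,du'$, and let $\mathcal L_\theta$ be the resulting generator on densities.

The rates are bounded, so $I+\mathcal L_\theta/N$ is a Markov operator for large integers $N$. Let $\Lambda$ apply these operators successively for $\theta=0,1/N,\dots,1-1/N$. The density $q_\theta$ of $\mathbb U_{m^\theta}$ satisfies
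$$\|(I+\mathcal L_\theta/N)q_\theta-q_{\theta+1/N}\|_1\le N^{-1}\|\mathcal L_\theta q_\theta-\partial_\theta q_\theta\|_1+C_nN^{-2},$$
where $C_n$ depends only on $n$. Markov operators contract $L^1$, so these errors add. Taking $N\ge nC_n$, it remains to bound the norm in $L^2(\mathbb U_{m^\theta})$ of
$$R=(\mathcal L_\theta q_\theta-\partial_\theta q_\theta)/q_\theta .$$

Fix $\theta$ and drop it from the notation. For mean-zero $v$, define
$$\mathcal A_v\phi(u)=\int\big[(v(u)-v(u'))_+\phi(u')-(v(u')-v(u))_+\phi(u)\big]\,du'.$$
Then $\mathcal A_v1=v$ and $\int\mathcal A_v\phi=0$, and
$$R=\sum_t\frac{v_t+\mathcal A_{v_t}m_t-\dot m_t}{1+m_t}(u_t).$$
Let $w=M\Pi m$, so that $\mathbb Ev_t=w_t$. Skew-symmetry gives
$$\sum_tv_t(u_t)=0,\qquad\sum_t\langle v_t,m_t\rangle=-\sum_tw_t(u_t),\qquad\sum_t\langle w_t,m_t\rangle=0.$$
The first two identities show that $R=\sum_tX_t+\sum_tY_t$, where
$$X_t=\frac{\mathcal A_{v_t}m_t-v_tm_t}{1+m_t}(u_t)+\langle v_t,m_t\rangle,\qquad Y_t=\Big(w_t-\frac{\dot m_t}{1+m_t}\Big)(u_t).$$
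The $Y_t$ are independent, and their sum has mean zero by the third identity. Hence
$$\mathbb E\Big(\sum_tY_t\Big)^2\le C\big(\|w-\dot m\|^2+\gamma^2\|\dot m\|^2\big).$$

Let $\nabla_i$ subtract the conditional expectation given all coordinates except $u_i$. These operators are commuting orthogonal projections. Integrating $X_t$ against $1+m_t(u_t)$ gives zero, so $\nabla_tX_t=X_t$. Therefore $\mathbb EX_tX_i=\mathbb E(\nabla_iX_t)(\nabla_tX_i)$ for $i\ne t$, and
$$\mathbb E\Big(\sum_tX_t\Big)^2\le\sum_t\mathbb EX_t^2+\sum_{i\ne t}\mathbb E(\nabla_iX_t)^2.$$

The formula for $X_t$ has the form $F_t(v_t)(u_t)$, where $F_t(0)=0$ and $F_t$ is $C\gamma$-Lipschitz on $L^2$. Also $\mathbb E\|\Pi(\cdot,u_i)\|_2^2\le3k/2$. It follows that
$$\mathbb EX_t^2\le C\gamma^2\Big(\|w_t\|_2^2+k\sum_iM_{ti}^2\Big),\qquad\mathbb E(\nabla_iX_t)^2\le C\gamma^2kM_{ti}^2.$$
For the second bound, compare $X_t$ with $F_t(v_t-M_{ti}\Pi(\cdot,u_i))(u_t)$, which does not depend on $u_i$. Summing and using $\|w\|\le\|w-\dot m\|+\|\dot m\|$ proves (3.4). ∎

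### 3.4 Conversion Error for Smooth Densities

Let $\alpha>1$. We use tensor products of the interval wavelet spaces of [22]. For large $j$, these are nested spaces $V_j\subset L^2(\mathcal X,dx)$ containing the polynomials of degree less than $\alpha$. Each has an orthonormal basis indexed by the dyadic cubes of side $2^{-j}$. A basis function is supported within $C2^{-j}$ of its cube, is bounded by $C2^{jd/2}$, and has gradient bounded by $C2^{jd/2+j}$.

Consequently the orthogonal projections $P_j$ onto $V_j$ are uniformly bounded on $L^\infty$, and $\|g-P_jg\|_\infty\le C2^{-j\alpha}\|g\|_{C^\alpha}$. For $f\in V_j$,
$$\|f\|_\infty\le C2^{jd/2}\|f\|_2,\qquad|f(x)-f(x')|\le C\|f\|_\infty\big(1\wedge2^j|x-x'|\big).\tag{3.5}$$

Write $h=2^{-j_0}$, and now let $r=2^{-J}\le h$ be the largest power of $1/2$ not exceeding $n^{-1/(2\alpha+d)}$. For two designs $\mathbf x,\mathbf x'\in\mathcal X^n$, put
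$$\hat\delta=\frac1n\sum_t|x_t-x_t'|^s,\qquad\zeta=n^{b^*}\hat\delta.$$
For $l=1,2$ and $R>0$ we have
$$\frac1n\sum_t\big(1\wedge|x_t-x'_t|/R\big)^l\le\hat\delta R^{-s},\qquad\hat\delta r^{-d-s}\le C\zeta.\tag{3.6}$$

Give $\mathbb R^n$ the norm $|a|_n^2=n^{-1}\sum_ta_t^2$, and define
$$A_\theta g=\big((1-\theta)g(x_t)+\theta g(x_t')\big)_t,\qquad Dg=\big(g(x'_t)-g(x_t)\big)_t.$$
Adjoints and operator norms refer to the restrictions to $V_J$. Let $G_\theta=A_\theta^*A_\theta$. Call $\mathbf x'$ *regular* if $A_1^*$ and $G_1^{-1}$ have norm at most $C_2$ with respect to the supremum norms.

**Lemma 3.5** For a suitable constant $C_2$, an i.i.d. design from $\rho$ is regular with probability at least $1-1/n$.

**Proof** On $V_J$, the supremum norm is equivalent to $r^{-d/2}$ times the largest absolute coefficient. The matrix $\bar G=\mathbb EG_1$ links only nearby cubes and has spectrum in $[1/L,L]$.

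In the series $\bar G^{-1}=L^{-1}\sum_{l\ge0}(I-\bar G/L)^l$, the $l$-th power has spectral norm at most $(1-L^{-2})^l$ and at most $C(l+1)^d$ nonzero entries per row. So the absolute row sums of $\bar G^{-1}$ are bounded; compare [23].

By Bernstein's inequality, with probability at least $1-1/n$ all entries of $G_1-\bar G$ are $O(\sqrt{\log n/(nr^d)})=o(1)$, and every dyadic cube of side $r$ contains at most $Cnr^d$ points. The first property bounds $G_1^{-1}$, since each row of $G_1-\bar G$ has boundedly many nonzero entries. The second bounds $A_1^*$. ∎

We now find rotations that carry the values of smooth functions from one design to the other.

**Lemma 3.6** There is $c_2>0$ with the following property. If $\mathbf x'$ is regular and $\zeta\le c_2$, there are skew-symmetric matrices $M_\theta$ with Frobenius norm at most $C\sqrt\zeta$ such that
$$\sqrt n\,|M_\theta A_\theta g-Dg|_n\le C(\log n)^2\sqrt\zeta$$
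for all $\theta\in[0,1]$ and all $g$ with $\|g\|_{C^\alpha(\mathcal X)}\le1$ and $\|g\|_\infty\le h^\alpha$.

**Proof** The kernel of $P_J$ is bounded by $Cr^{-d}$ and lies in $V_J$ in each variable. By (3.5) and (3.6), $D^*$ and $A_1^*D$ have norm at most $C\zeta$ in the supremum norms. Moreover,
$$G_\theta-G_1=-(1-\theta)(D^*A_\theta+A_1^*D).$$
For small $c_2$, the operators $A_\theta^*$, $G_\theta$ and $G_\theta^{-1}$ are therefore bounded in the supremum norms. Since $G_\theta$ is self-adjoint, it and its inverse are also bounded in $L^2$.

Fix $\theta$, and write $A=A_\theta$ and $B=G_\theta^{-1}A^*$. Then $BA=I$ on $V_J$, and both $A$ and $B$ are bounded in the supremum and Hilbert norms. Put $Z_{j_0}=P_{j_0}$ and $Z_j=P_j-P_{j-1}$ for $j_0<j\le J$. Define
$$S=D^*A,\qquad S_-=\sum_{i>j}Z_iSZ_j,\qquad\Omega=S_--S_-^*,\qquad M_\theta=DB-B^*D^*+B^*\Omega B.$$
The matrix $M_\theta$ is skew-symmetric. Locality of the basis and (3.6) give $\|D\|_{HS}^2\le C\hat\delta r^{-d-s}\le C\zeta$. Also $\|\Omega\|_{HS}\le2\|S\|_{HS}\le C\|D\|_{HS}$. This proves the Frobenius bound.

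Put $f=BAg\in V_J$ and $e=Ag-Af$. Then
$$M_\theta Ag-Dg=D(f-g)-B^*D^*e+B^*(\Omega-S)f.\tag{3.7}$$
Since $f-P_Jg=BA(g-P_Jg)$, we have $\|f-g\|_\infty\le Cr^\alpha$. Hence $\max_t|e_t|\le Cr^\alpha$, and $f_j=Z_jf$ satisfies $\|f_j\|_\infty\le C2^{-j\alpha}$ for $j_0\le j\le J$.

For the first term in (3.7), apply (3.5) to $f-P_Jg$ and to each $(P_j-P_{j-1})g$ with $j>J$. Since $\alpha>1$, the Lipschitz constant of $f-g$ is at most $Cr^{\alpha-1}$. So (3.6) gives
$$n|D(f-g)|_n^2\le Cnr^{2\alpha-s}\hat\delta\le C\zeta.$$

For the second term, testing against unit vectors of $V_J$ and using (3.5) gives $\|D^*e\|_2\le C\hat\delta r^{\alpha-d/2-s}$.

For the third term, the definition of $\Omega$ gives
$$(\Omega-S)f_j=-P_jSf_j-(P_j-Z_j)S^*f_j.$$
Only test functions $w\in V_j$ are therefore needed. If $\|w\|_2=1$, then (3.5) and (3.6) yield
$$|\langle Dw,Af_j\rangle_n|+|\langle Aw,Df_j\rangle_n|\le C\hat\delta\,2^{j(d/2+s-\alpha)}.$$
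These bounds are monotone in $j$. Hence $\sqrt n$ times the norm of the last two terms in (3.7) is at most
$$C(\log n)\sqrt n\,\hat\delta\,\big(h^{\alpha-d/2-s}+r^{\alpha-d/2-s}\big)\le C(\log n)^2\zeta,$$
by (3.2) and $\sqrt n\,r^{\alpha-d/2-s}\asymp n^{b_2}$. ∎

**Proof of Proposition 3.1 for $\alpha>1$** Let $\hat F_x$ be the distribution function of $\hat p(\cdot|x)$. Replace $y_t$ by its estimated quantile level $u_t=\hat F_{x_t}(y_t)$. Its conditional density is $1+g(x_t,\cdot)$, where
$$g(x,u)=\frac{p(\hat F_x^{-1}(u)|x)}{\hat p(\hat F_x^{-1}(u)|x)}-1.$$
Because $\alpha>1$ and $\hat p\ge1/L$, the inverse function theorem and the chain rule give $\|g\|_{C^\alpha}\le C$. Also $\int g(x,u)\,du=0$ and $\|g\|_\infty\le\gamma:=Ch^\alpha$.

First fix designs satisfying the assumptions of Lemma 3.6. Let $\Pi$ project onto the mean-zero piecewise polynomials of degree less than $\alpha$ on the dyadic intervals of length $r$. Its rank is $k\le C/r$, and its kernel is uniformly integrable in each variable. We apply Lemma 3.4 with $m_t=g(x_t,\cdot)$ and $m_t'=g(x'_t,\cdot)$.

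For each $u$, Lemma 3.6 applies to a constant multiple of $(\Pi g)(\cdot,u)$. The remainder $(g-\Pi g)(\cdot,u)$ is bounded in $C^\alpha(\mathcal X)$ and has supremum at most $Cr^\alpha$. By (3.3) and (3.6), its contribution to $\dot m$ has squared norm at most $Cnr^{2\alpha-s}\hat\delta\le C\zeta$. Thus
$$\sup_\theta\|M_\theta\Pi m^\theta-\dot m\|\le C(\log n)^2\sqrt\zeta.$$

Next, (3.3) and $r\le h$ give $\|\dot m\|^2\le Cnh^{2\alpha-s}\hat\delta\le C\zeta r^{-1}\log n$, while $k\beta^2\le C\zeta r^{-1}$. Finally $\gamma^2\le Cr$, because $2\alpha/(2\alpha+d+1)>1/(2\alpha+d)$. The error in (3.4) is therefore at most
$$1/n+C(\log n)^2\sqrt\zeta.\tag{3.8}$$
From the output $(u'_t)$, form the pairs $(x'_t,\hat F_{x'_t}^{-1}(u_t'))$. Under $\mathbb U_{m'}$, their responses are independent with densities $p(\cdot|x'_t)$. The matrices $-M_{1-\theta}$ give the reverse conversion with the same error.

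For random designs, draw the missing member of each pair $(x_t,x'_t)$ from an optimal coupling in (3.1). Then $\mathbf x'$ is i.i.d. and $\mathbb E\zeta\le Cn^{b^*-b}$. If $\mathbf x'$ is not regular or $\zeta>c_2$, return arbitrary responses. Otherwise use the kernel above, which is measurable in the designs by its explicit construction. Lemma 3.5, Markov's inequality and (3.8) bound the total error by $Cn^{-c}$. ∎

### 3.5 The Total Conversion Error

**Proof of Theorem 2.3(i)** Choose an even integer $t_0\asymp h_T^{-\alpha}$ and integers
$$t_{-1}=t_0/2<t_0<\dots<t_l=T$$
with consecutive ratios in $[2,4]$. The observations in $(t_{i-1},t_i]$ form a block in the sense of (3.1), and adjacent blocks have comparable lengths.

For $i\ge1$, compute $\hat p$ from input block $i-1$ by Lemma 3.2, and convert block $i$ by Proposition 3.1. Condition on all earlier inputs and outputs. Outside an event of probability $C/t_i$, the conditional law of output block $i$ is within $Ct_i^{-c}$ of its target. Summing over $i$, the outputs with $t>t_0$ are jointly within $Ct_0^{-c}$ of their target product law.

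Now apply Lemma 3.2 to the last output block. Simulate the first $t_0$ pairs from this estimate and the target marginals. By the Hellinger bound for products, this adds an error of at most
$$C/T+C\sqrt{t_0}\,h_T^\alpha\le CT^{-c}.$$
The argument applies in both directions. ∎

**Proof of Theorem 2.4** For (i), convert the blocks $(2^i,2^{i+1}]$ in the same way, with arbitrary output on the first few. Given the past, couple each output block maximally with an i.i.d. block. The conditional law of the latter is fixed, so these blocks form an i.i.d. sequence. The probability of disagreement on block $i$ is at most $C2^{-ci}$, and the Borel–Cantelli lemma applies.

For (ii), the inequality $b_2<\min\{s/d,1/2\}$ implies $2\alpha>\max\{d^2/s,d+2s\}\ge2$. We may therefore use Section 3.4, where the marginals served only to generate $\mathbf x'$. Instead, draw $\mathbf x'$ i.i.d. from $\rho$, independently of the data, and match it to $\mathbf x$ by a permutation minimizing $\hat\delta$. Regularity is invariant under permutations. After conversion, list the pairs in the original order of $\mathbf x'$.

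Consider two independent i.i.d. designs from $\rho$. Match them inside dyadic cubes, starting at side about $n^{-1/d}$ and passing to larger cubes. By the Cauchy–Schwarz inequality, the expected fraction still unmatched after level $j$ is at most $\sqrt{2^{jd}/n}$. Their expected matching cost is thus at most
$$Cn^{-s/d}+C\sum_{2^{jd}\le n}2^{-js}\sqrt{2^{jd}/n}\le Cn^{-\min\{s/d,1/2\}}\log n.$$
Coupling $\mathbf x$ with an auxiliary i.i.d. design by (3.1), we obtain
$$\mathbb E\zeta\le Cn^{b^*}\big(n^{-b}+n^{-\min\{s/d,1/2\}}\log n\big)\le Cn^{-c}.$$
The rest of the proof is unchanged, and the construction no longer uses $\{\rho_t\}$, $b$ or $C_0$. ∎

**Proof of Corollary 2.5** Compose any procedure for one sampling scheme with the conversion from the other. Total variation does not increase under this composition, and it bounds the change in the expectation of a loss in $[0,1]$. ∎

## 4 Examples Showing Sharpness

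We prove Theorem 2.3(ii). It suffices to treat $b=b^*$, since a sequence admissible for one exponent is admissible for all smaller ones. Table 1 lists the three cases.

**Table 1** The critical exponent

| Smoothness | $b^*$ | Obstruction |
|---|---|---|
| $2\alpha\le s$ | $b_1$ | inputs rounded to a grid |
| $s<2\alpha\le d+2s$ | $b_2$ | a small cube is never sampled |
| $2\alpha>d+2s$ | $b_3$ | a larger cube is slightly undersampled |

Let $c_0,c_1>0$ be small constants, and let $\varphi\ne0$ be smooth with compact support in $(0,1)^d$. For $R\le1/2$, let $\rho[R,\eta]$ be obtained from $\rho$ by translating the fraction $\eta$ of its mass on $[0,R)^d$ through a distance $R$ along the first axis. Then
$$\|\rho[R,\eta]-\rho\|_{(C^s)^*}\le L\eta R^{d+s}.\tag{4.1}$$

**Example 4.1** (A grid) Let $R_t$ be the largest power of $1/2$ not exceeding $c_0t^{-1/(2\alpha)}$. Obtain $\rho_t$ from $\rho$ by rounding the first coordinate $x^{(1)}$ down to $R_t\mathbb Z$. Then (2.2) holds with $b=b_1$. The grids are nested, so
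$$p_T(y|x)=1+c_1R_T^\alpha\sin(\pi x^{(1)}/R_T)\cos(\pi y)$$
is an element of $\mathcal P$ with $\mathbb P^T_{p_T}=\mathbb P^T_1$.

On the other hand, $\iint(p_T-1)^2\,dy\,d\rho\ge c/T$. The product formula for Hellinger affinity gives $\|\mathbb Q^T_{p_T}-\mathbb Q^T_1\|_{TV}\ge c'>0$. Hence $\Delta_T^\to\ge c'/2$.

**Example 4.2** (A hole) Let $R_t=c_0t^{-1/(2\alpha+d)}$ and $\rho_t=\rho[R_t,1]$. By (4.1), condition (2.2) holds with $b=b_2$. None of the first $T$ inputs lies in $[0,R_T)^d$. The argument of Example 4.1 applies to
$$p_T(y|x)=1+c_1R_T^\alpha\varphi(x/R_T)\cos(\pi y),$$
since $R_T^{2\alpha+d}\asymp1/T$.

**Example 4.3** (A small deficit) Suppose $2\alpha>d+2s$, so that $\alpha>1/2$. Let
$$R_t=\tfrac12t^{-1/(2\alpha+d+1)},\qquad\rho_t=\rho\big[R_t,c_0R_t^{1/2}\big].$$
By (4.1), condition (2.2) holds with $b=b_3$.

Put $N=\lceil1/R_T\rceil$ and $a=c_1N^{-\alpha}$. Take a smooth $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $\int\psi^2=1$. For $\omega$ uniform on $\{-1,1\}^N$, consider
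$$p_\omega(y|x)=1+a\varphi(Nx)\sum_{i=1}^N\omega_i\psi(Ny-i+1)\in\mathcal P.$$
The task is to guess the signs $\omega_i$. They are independent under the posterior. Hence the rule that chooses the more likely value of each sign stochastically maximizes the number $S$ of correct guesses. We analyse this rule under either sampling scheme.

Condition on the inputs and on the indices $i_t=\lceil Ny_t\rceil$. Since $\int\psi=0$, these indices are uniform and independent of the inputs and of $\omega$. After conditioning, the $N$ guesses succeed independently, with probabilities $\pi_i$. Put
$$\lambda_i^2=a^2\sum_{t:\,i_t=i}\varphi(Nx_t)^2,\qquad\lambda^2=\mathbb E\lambda_i^2.$$
Under both schemes, $\lambda^2\asymp TN^{-2\alpha-d-1}\asymp1$ and $\operatorname{Var}(\lambda_i^2)\le Ca^2$.

The log-likelihood ratio of the true value of $\omega_i$ against the false one is a sum of independent terms bounded by $Ca$. By Taylor expansion, its mean is $2\lambda_i^2(1+O(a))$ and its variance is $4\lambda_i^2(1+O(a))$. Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives $\pi_i=\Phi(\lambda_i)+O(a)$ when $\lambda_i\ge\lambda/2$, and the opposite event has probability $O(a^2)$. Therefore
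$$\sum_i\mathbb E|\pi_i-\Phi(\lambda)|\le CNa=o(\sqrt N).$$
A second, conditional application of the Berry–Esseen theorem shows that
$$\frac{S-N\Phi(\lambda)}{\sqrt{N\Phi(\lambda)(1-\Phi(\lambda))}}$$
converges in distribution to a standard normal variable.

Let $\lambda_*$ be the value of $\lambda$ under i.i.d. sampling. There the event $\{S\ge N\Phi(\lambda_*)\}$ has probability tending to $1/2$. Under non-identical sampling, $\lambda^2\le(1-cN^{-1/2})\lambda_*^2$, so
$$N\Phi(\lambda_*)-N\Phi(\lambda)\ge c\sqrt N.$$
The probability of the same event is then at most $\Phi(-c')+o(1)$ for some $c'>0$, whichever rule is used. Composing the optimal i.i.d. rule with any conversion gives
$$\liminf_{T\to\infty}\Delta_T^\to\ge\tfrac12-\Phi(-c')>0.$$
This completes the proof of Theorem 2.3. ∎

The threshold is not visible in the estimation rate alone. For $(d+s)/(2\alpha+d+1)<b\le b^*$, Lemma 3.2 applied to the second half of the sample still gives the usual uniform rate $(\log T/T)^{\alpha/(2\alpha+d+1)}$ for the conditional density. Yet in this whole range some admissible sequences are not equivalent to i.i.d. sampling.
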